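# The Volume and the Typical Shape of the Solutions of n–m–n Encoders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two hidden units solve the encoding problem of any size. We determine how rare the solutions are, and what they typically look like, when the number $m$ of hidden units is fixed and $n\to\infty$. For $m\ge2$, and for a class of distributions that includes independent Gaussian or uniform weights, a random net is a solution with probability $[(b+o(1))\,n^{-(m+3)/(m-1)}]^n$, where $b>0$. The hidden code approaches the boundary of a convex body that maximizes a weighted integral of the square root of the Gauss curvature. This maximum determines $b$ up to a factor depending only on $m$, which we evaluate for $m=2$. With two hidden units and uniform measures on points and lines, the typical code follows four catenary arcs.

If the largest output is taken as the answer, and the output biases carry Lebesgue measure, we find the typical solution explicitly for every $m$: its output weights are asymptotically an optimal transport map of its hidden code. Finally, when fault tolerance is measured by the volume of correct decoders, the regular polygon is optimal in a disc, but not in the unit square for large $n$.

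## I Introduction

In the encoding problem [1], a net must reproduce $n$ orthogonal binary patterns through $m$ hidden units. Kruglyak [2] and Phatak, Choi and Koren [3] showed that $m=2$ suffices for every $n$. The latter authors went on to ask how likely a net is to find a solution. They related this to the volume of the solution space and observed that it tends to zero. They also suggested that a large regular polygon is the likeliest hidden code, and conjectured that the symmetric solution is the most fault tolerant.

How large, then, is the solution space, and which solutions make up most of it? We answer these questions on the exponential scale for every fixed $m$, with the weights of both layers free.

Volumes of solution spaces were introduced by Gardner [4], and her formula for a single unit was proved in [5]. Recent work on narrow bottlenecks describes the minimizers of a loss [6, 7] rather than the volume of the solutions.

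The closest mathematical work concerns the hidden code alone. A code can be decoded exactly when its points are in convex position. Bárány found the logarithmic asymptotics of this probability and the limit shape in the plane [8], and the order $n^{-2/(m-1)}$ of its $n$th root in $\mathbb R^m$ [9]. He conjectured that affine surface area governs the limit in all dimensions. Two recently proposed proofs are reported in [10]; we have not seen them, and our localization argument may overlap with theirs. Those results count every decodable code equally. In a net, each code is weighted by the volume of its decoders, and this changes the exponent, the functional and the limit shape.

Our local replacement of a convex surface by paraboloids follows Ludwig and Reitzner [11]. The link between square roots of Jacobians and optimal transport is that of Kim, McCann and Warren [12].

Section II fixes the model. Section III states and proves the theorems. A discussion and a conclusion follow.

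## II Topology

The net has $n$ input units, $m$ logistic hidden units and $n$ logistic output units, with links only between consecutive layers. The patterns are the rows of the identity matrix. A hidden bias can be absorbed into the incoming weights, so we set the hidden biases to zero.

Pattern $i$ produces a point $P_i\in[0,1]^m$, which depends only on the weights leaving input $i$. These $n$ points form the *code*. Output unit $j$ has weight vector $w_j$ and bias $\theta_j$. We consider two ways of reading the output.

**Threshold read-out.** As in [3], a unit is on when its output is at least $1/2$. Put $\nu_j=w_j/|w_j|$, $s_j=\theta_j/|w_j|$ and $H_j=\{y:\langle\nu_j,y\rangle\ge s_j\}$. The net is a solution if

$$P_i\in H_j\iff i=j. \tag{1}$$

Let $K\subset[0,1]^m$ be a convex body. Let $f\ge0$ be continuous on $K$ and not identically zero, and let $g>0$ be continuous on $S^{m-1}\times\mathbb R$. The volume of the solution space is

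$$V_n=\int_{\text{(1) holds},\ P_i\in K}\ \prod_{i=1}^n f(P_i)\,g(\nu_i,s_i)\,dP_i\,d\nu_i\,ds_i .$$

When $f$ and $g$ are probability densities, $V_n$ is the probability that a random net is a solution. Independent standard Gaussian weights and output biases satisfy the assumptions, with $g\propto(1+s^2)^{-(m+1)/2}$. So do weights and output biases uniform on $[-a,a]$.

**Winner-take-all read-out.** Here the net is a solution if

$$\langle w_i,P_i\rangle-\theta_i>\langle w_j,P_i\rangle-\theta_j\qquad\text{for all }j\ne i. \tag{2}$$

The $P_i$ are given a density $f$ and the $w_i$ a density $h$. We assume that both are bounded and almost everywhere continuous, and that $h$ decays at least exponentially. Only differences of biases matter, so we put $\theta_1=0$ and give the other biases Lebesgue measure. The resulting volume of (2) is denoted by $W_n$.

In both cases, a *random solution* is drawn from the measure on the solutions, normalized to total mass one.

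## III Results

For a convex body $C$, let $\nu$ be the outer normal, $\kappa$ the Gauss curvature and $dS$ the surface measure. Both $\nu$ and $\kappa$ exist almost everywhere. Integrals of $\kappa^{1/2}$ are taken to be zero if $C$ has no interior. Distances between compact convex sets are Hausdorff distances.

**Theorem 1 :** *Consider the threshold read-out with $m\ge2$ fixed. Put $\gamma=(m-1)/(2m+2)$ and, for compact convex $C\subset K$,*

$$\Omega(C)=\int_{\partial C}\kappa^{1/2}\,\big[f(P)\,g(\nu,\langle\nu,P\rangle)\big]^\gamma\,dS .$$

*(a) $\Omega$ attains a maximum $\Omega_*>0$, and there is $b_m\in(0,\infty)$, depending only on $m$, such that*

$$\lim_{n\to\infty}n^{(m+3)/(m-1)}\,V_n^{1/n}=b_m\,\Omega_*^{1/\gamma}.$$

*(b) For each $\epsilon>0$, the convex hull of the code of a random solution is within $\epsilon$ of a maximizer, except with probability exponentially small in $n$.*

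*(c) If the maximizer is unique, the empirical distribution of the pairs $(P_i,\nu_i)$ converges weakly, in probability, to the normalized measure $\kappa^{1/2}(fg)^\gamma dS$ on its boundary.*

The proof rests on a geometrical interpretation that serves for both read-outs, and on three lemmas.

Fix $k\ge1$. A *flag* is a triple $(P,\nu,t)$ with $P\in\mathbb R^{k+1}$, $\nu\in S^k$ and depth $t\ge0$. Its half-space is $H=\{y:\langle\nu,y-P\rangle\ge-t\}$. Two flags are *compatible* if neither half-space contains the point of the other. We treat two cases together.

- In case T, the depth is a free variable and $\gamma=k/(2k+4)$.
- In case W, the depth is always zero, its differential is omitted from all measures, and $\gamma=k/(2k+2)$.

For a finite measure $\mu$ on flags, put $v_0=1$ and

$$v_n(\mu)=\frac1{n!}\,\mu^{\otimes n}\{\text{pairwise compatible }n\text{-tuples}\},\qquad L_n(\mu)=\big(n!\,v_n(\mu)^\gamma\big)^{1/n}.$$

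Write $\overline L$, $\underline L$ and $L^*$ for the upper limit, lower limit and supremum of $L_n$. Clearly $L_n(a\mu)=a^\gamma L_n(\mu)$. Two further properties will be used repeatedly.

1. *$\overline L$ is finitely subadditive and $L^*$ is countably subadditive.* If $\mu\le\sum\mu_j$, dropping the constraints between groups gives $v_n(\mu)\le\sum_{n_1+n_2+\dots=n}\prod_jv_{n_j}(\mu_j)$. Since $\gamma<1$, the same inequality holds for the $\gamma$th powers. Now apply the multinomial theorem.

2. *$\underline L$ is superadditive on mutually compatible sets.* If flags from different sets $U_j$ are always compatible, then $v_n(\mu)\ge\prod_jv_{n_j}(\mu|_{U_j})$ whenever $\sum n_j=n$. Take $n_j$ asymptotically proportional to $\underline L(\mu|_{U_j})$ and use Stirling's formula.

In an orthonormal frame, a flag with downward normal has *graph coordinates* $(x,z,p,\tau)$, defined by

$$P=(x,z),\qquad \nu=(p,-1)/\omega,\qquad t=\tau/\omega,\qquad \omega=\sqrt{1+|p|^2}.$$

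Its half-space consists of the points on or below the graph of $\ell(x')=z+\tau+\langle p,x'-x\rangle$. Moreover,

$$dP\,d\nu\,dt=\omega^{-k/(2\gamma)}\,dx\,dz\,dp\,d\tau. \tag{3}$$

For a bounded set $U$ of flags, $v_n(U)$ and $L_n(U)$ refer to the measure $dx\,dz\,dp\,d\tau$ on $U$. For an invertible matrix $M$ and $s>0$, the *scaling*

$$(x,z,p,\tau)\mapsto(Mx,\ sz,\ sM^{-T}p,\ s\tau)$$

preserves compatibility and multiplies $L_n$ by $s^{k/2}$. For a convex $C^2$ function $\psi$, the *shear*

$$(x,z,p,\tau)\mapsto(x,\ z+\psi(x),\ p+\nabla\psi(x),\ \tau)$$

preserves the measure and takes compatible pairs to compatible pairs. Below, $A$ denotes constants that depend only on $k$.

**Lemma 1 :** *Let $U$ be a bounded set of flags with $x\in X$ and $p\in Y$, where $X,Y$ are boxes parallel to the axes. Then $\overline L(U)\le A\sqrt{|X||Y|}$. If $X,Y$ are unit cubes and $z,\tau$ lie in intervals of length $Z\ge1$, then $L^*(U)\le AZ$.*

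**Proof :** After a diagonal scaling with $s=1$, the two boxes have the same sides. Then $x+p$ lies in a box of volume $\Delta=2^k\sqrt{|X||Y|}$. For large $n$, cover this box by at most $n/2$ cubes of diameter $r\le A(\Delta/n)^{1/k}$.

Two flags are compatible exactly when

$$\tau<z'-z-\langle p,x'-x\rangle<\langle p'-p,x'-x\rangle-\tau'. \tag{4}$$

In particular, the last inner product is positive. If $x+p$ and $x'+p'$ lie in the same cube, it follows that $|x'-x|\le r$ and $|p'-p|\le r$. Then (4) confines each of $z'$ and $\tau'$ to an interval of length $r^2$. Given the first flag, the second therefore lies in a set of measure at most $Ar^{k/\gamma}$.

In any $n$-tuple, at least $n/2$ flags share a cube with another flag. Summing over ordered pairs of indices gives

$$\tfrac n2\,n!\,v_n\le n(n-1)\,Ar^{k/\gamma}\,(n-1)!\,v_{n-1}.$$

Hence $v_n^\gamma\le A(\Delta/n)\,v_{n-1}^\gamma$, which proves the first claim. For unit cubes the covering exists for all $n\ge2$, and $v_1^\gamma\le Z$. This proves the second claim.

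Q.E.D.

Let $q(x)=|x|^2/2$ and $Q=(-\frac12,\frac12)^k$. Write $\Gamma(u,D)$ for the set of flags $(x,u(x),\nabla u(x),0)$ with $x\in\overline D$. Let $U_\epsilon$ be the open $\epsilon$-neighborhood of $\Gamma(q,Q)$, and define

$$c=\inf_{\epsilon>0}\overline L(U_\epsilon).$$

This is finite by Lemma 1. A scaling, a translation and an affine shear carry $\Gamma(q,Q)$ onto $\Gamma(q,D)$ for any cube $D$, and multiply $L_n$ by $|D|$. Thus every bounded neighborhood of $\Gamma(q,D)$ has $\overline L\ge c|D|$.

To join local solutions together, we need flags that cannot interfere with neighboring cubes. Let $R_\delta$ be the open set of flags in $U_1$ with

$$x\in Q,\qquad z>q(x)+\delta,\qquad \ell<q-\delta\ \text{ on }\partial Q.$$

Since $\ell-q$ is concave and positive at $x$, such a flag has $\ell<q$ everywhere outside $Q$.

**Lemma 2 :** *We have $c>0$ and $\sup_{\delta>0}\underline L(R_\delta)\ge c$.*

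**Proof :** Fix $0<\eta<1$. Choose a $C^2$ function $\phi\ge0$ that is positive exactly on $Q$. Take it so small that $\psi=\eta q+\phi$ is convex and $\Gamma(q+\phi,Q)\subset U_1$.

Apply the scaling with $M=I$ and $s=1-\eta$, followed by the shear by $\psi$. This carries $\Gamma(q,(1-\eta)Q)$ onto $\Gamma(q+\phi,(1-\eta)Q)$. The function $q+\phi$ is strictly convex, exceeds $q$ in $Q$ and equals $q$ on $\partial Q$. By compactness, the image lies in some $R_\delta$. The preimage $U$ of $R_\delta$ is therefore a neighborhood of $\Gamma(q,(1-\eta)Q)$, and

$$L_n(R_\delta)\ge(1-\eta)^{k/2}L_n(U)\qquad\text{for all }n. \tag{5}$$

Letting $\eta\to0$ shows that $\sup_\delta\overline L(R_\delta)\ge c$.

Next let $D$ be any cube and $U'$ any bounded neighborhood of $\Gamma(q,D)$. Fix $\delta$ and $j\ge1$ with $v_j(R_\delta)>0$. Given $n$, let $N$ be the least integer with $jN^k\ge n$. Divide $D$ into $N^k$ equal cubes and place a copy of $R_\delta$ over each.

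The copies are mutually compatible, and for large $n$ they lie in $U'$. Put $j$ flags in each of $\lfloor n/j\rfloor$ copies, and the remaining $j'<j$ flags in another. This gives

$$v_n(U')^\gamma\ge(|D|/N^k)^n\,v_j(R_\delta)^{\gamma\lfloor n/j\rfloor}\,v_{j'}(R_\delta)^\gamma .$$

The last factor is positive, and $N^k\sim n/j$. Therefore

$$\underline L(U')\ge|D|\,(j/e)\,v_j(R_\delta)^{\gamma/j}.$$

Taking $j=1$ proves $c>0$. Taking the upper limit in $j$ and the supremum in $\delta$ proves $\underline L(U')\ge c|D|$. Insert this bound in (5) and let $\eta\to0$.

Q.E.D.

For a family $\mathcal F$ of convex sets, define $L_n(\mu;\mathcal F)$ by counting only the tuples whose points have convex hull in $\mathcal F$.

**Lemma 3 :** *Let $K\subset\mathbb R^{k+1}$ be a convex body. Let $\rho\ge0$ be continuous on the flags with $P\in K$ and $t\le\operatorname{diam}K$, and zero elsewhere. Put $\mu=\rho\,dP\,d\nu\,dt$ and*

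$$\Omega(C)=\int_{\partial C}\kappa^{1/2}\rho(P,\nu,0)^\gamma\,dS .$$

*Then $\Omega$ is upper semicontinuous on the compact convex subsets of $K$. For every nonempty closed family $\mathcal F$ of such sets,*

$$\limsup L_n(\mu;\mathcal F)\le c\max_{\mathcal F}\Omega. \tag{6}$$

*Moreover, $L_n(\mu)\to c\max_{C\subset K}\Omega(C)$.*

**Proof :** *Step 1: the parallel surface.* Fix $C$, and let $\Sigma$ be the set of points at distance $1$ from $C$. We use the following standard facts [13, Sections 2.6 and 4.2], [14].

The set $\Sigma$ is a $C^{1,1}$ hypersurface. Each $y\in\Sigma$ equals $P(y)+\nu(y)$, where $P(y)$ is the nearest point of $C$ and $\nu(y)$ is an outer normal there. Both maps are $1$-Lipschitz. At almost every $y$ their differentials are symmetric maps $B$ and $I-B$ of the tangent space, and $B$ has eigenvalues $\beta_l\in[0,1]$. Where $\det B>0$, we have $\kappa=\det(I-B)/\det B$. We call the triples $(P(y),\nu(y),0)$ the *flags of $C$*. The area formula gives

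$$\Omega(C)=\int_\Sigma J\rho^\gamma\,dy,\qquad J=\sqrt{\det B\,\det(I-B)}. \tag{7}$$

The images of $\det B\,dy$ and $\det(I-B)\,dy$ under the injective map $y\mapsto(P,\nu)$ are the support measures $\Theta_k$ and $\Theta_0$ of $C$. They depend weakly continuously on $C$. By the arithmetic-geometric mean inequality and Lusin's theorem,

$$\Omega(C)=\inf_\chi\ \tfrac12\int\rho^\gamma\,(\chi\,d\Theta_k+\chi^{-1}d\Theta_0),$$

where $\chi$ ranges over positive continuous functions. Thus $\Omega$ is upper semicontinuous. By Blaschke's selection theorem, the maxima in the statement exist.

*Step 2: cells.* Let $y_0$ be a point of differentiability that is also a Lebesgue point of $J\rho^\gamma$. Choose coordinates with $P(y_0)=0$, $\nu(y_0)=(0,-1)$ and $B$ diagonal. Parametrize $\Sigma$ near $y_0$ by its horizontal coordinate $\xi$. The flags of $C$ satisfy

$$x=B\xi+o(|\xi|),\quad p=(I-B)\xi+o(|\xi|),\quad z=\tfrac12\langle B\xi,(I-B)\xi\rangle+o(|\xi|^2). \tag{8}$$

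The third relation follows from the first two by summing the inequalities $\langle p,x'-x\rangle\le z'-z\le\langle p',x'-x\rangle$ over a fine equal partition of $[0,\xi]$.

Put $G=(B(I-B))^{-1/2}$ if $J(y_0)>0$, and $G=I$ otherwise. The *cell* $E_r$ is the part of $\Sigma$ near $y_0$ with $\xi\in rG\overline Q$. Its area is $|E_r|=(1+o(1))r^k\det G$. Cells shrink regularly to $y_0$, so Vitali's covering theorem applies to them [15, Chapter IV].

If $J(y_0)>0$, we *magnify* by the scaling with $M=(rBG)^{-1}$ and $s=r^{-2}$. By (8), the flag with $\xi=rG\zeta$ becomes

$$(\zeta,\ q(\zeta),\ \zeta,\ 0)+o(1)\qquad(r\to0), \tag{9}$$

uniformly for bounded $\zeta$. Undoing the magnification multiplies $L_n$ by $r^k=(J(y_0)+o(1))|E_r|$.

*Step 3: the upper bound.* Fix $\eta>0$. We claim that the flags of $C$ over each sufficiently small cell $E$ at $y_0$ have a neighborhood $U$ with

$$\overline L(\mu|_U)\le c\int_EJ\rho^\gamma\,dy+\eta|E|. \tag{10}$$

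If $J(y_0)>0$, take the preimage of $U_\epsilon$ under the magnification, with $\epsilon$ small. It contains these flags by (9), and it shrinks to the flag at $y_0$ as $r\to0$. So (10) follows from (3), the continuity of $\rho$ and the definition of $c$.

If $J(y_0)=0$, then by (8) the coordinates $x$ and $p$ lie inside boxes with sides $(\beta_l+\epsilon)r$ and $(1-\beta_l+\epsilon)r$. Some $\beta_l$ is $0$ or $1$. Lemma 1 gives the bound $A\sqrt\epsilon\,r^k\sup\rho^\gamma$, and (10) follows again.

Choose finitely many disjoint cells satisfying (10) whose interiors cover $\Sigma$ except for a compact set of area less than $\eta$. Cover this set by finitely many small balls centered on $\Sigma$, with radii satisfying $\sum r_i^k\le A\eta$. In the frame at the center of such a ball, the flags of $C$ over it have $|x|,|p|\le2r_i$. By Lemma 1, they have a neighborhood that contributes at most $Ar_i^k\sup\rho^\gamma$.

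By subadditivity, the set of all flags of $C$ has an open neighborhood $U$ with

$$\overline L(\mu|_U)\le c\,\Omega(C)+O(\eta).$$

Now take a compatible tuple whose hull is within $\delta$ of $C$. Each $\nu_i$ is an outer normal of the hull at $P_i$. By compactness, if $\delta$ is small, every flag of the tuple lies in $U$ or has depth at least $\delta$. Compatible flags of depth at least $\delta$ have points at least $\delta$ apart. Their number is therefore bounded, and they contribute $\overline L=0$.

Thus $C$ has a neighborhood $\mathcal N$ with $\limsup L_n(\mu;\mathcal N)$ as close to being at most $c\,\Omega(C)$ as we wish. Covering the compact family $\mathcal F$ by finitely many such neighborhoods proves (6).

*Step 4: the lower bound.* Suppose $J(y_0)>0$. Fix $\delta$, and let $R$ be the preimage of $R_\delta$ under the magnification. We claim that, for small $r$, every flag of $R$, with point $P$ and half-space $H$, satisfies

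$$P\in C,\qquad\text{and}\qquad P(y)\in H\ \Rightarrow\ y\in E_r. \tag{11}$$

The magnified body contains the points of the flags (9) and lies above their planes. Hence it eventually contains any given compact subset of $\{z>q\}$, which proves the first assertion. For the same reason, its lower boundary function $u$ tends to $q$ uniformly on $\overline Q$.

The slopes in $R_\delta$ are bounded. So there is $\delta'>0$ such that, for small $r$, every flag of $R_\delta$ has $\ell<u$ on $\overline Q\setminus(1-\delta')Q$. The convex set $\{\ell\ge u\}$ contains the flag's own $x$, and therefore lies in $(1-\delta')Q$.

Consequently, a point $P(y)\in H$ tends to $0$ with $r$, and its magnified horizontal coordinate lies in $(1-\delta')Q$. By (8), $C$ has only one normal at $0$, so $y\to y_0$. Since $B$ is invertible, (8) now gives $y\in E_r$. This proves (11).

The sets $R,R'$ belonging to disjoint cells are mutually compatible. Indeed, suppose that $P'\in H$. Then $H\cap H'$ is an unbounded convex set that meets $C$. It therefore contains a boundary point $P(y)$, and (11) places $y$ in both cells.

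By Lemma 2, with $\delta$ and then $r$ small,

$$\underline L(\mu|_R)\ge c\int_{E_r}J\rho^\gamma\,dy-\eta|E_r|.$$

Choose finitely many disjoint cells of this kind that cover $\{J>0\}$ up to area $\eta$. Superadditivity and (7) give $\underline L(\mu)\ge c\,\Omega(C)-O(\eta)$. Since $C$ and $\eta$ are arbitrary, this matches (6).

Q.E.D.

**Proof of Theorem 1 :** Take case T with $k=m-1$ and

$$\rho(P,\nu,t)=f(P)\,g(\nu,\langle\nu,P\rangle-t).$$

Condition (1) says that the $n$ flags are pairwise compatible. For $n\ge2$ this forces $t\le\operatorname{diam}K$. Hence

$$V_n=n!\,v_n=(n!)^{1-1/\gamma}L_n^{n/\gamma},\qquad 1/\gamma-1=(m+3)/(m-1).$$

A small ball on which $f>0$ shows that $\Omega_*>0$. Lemma 3 gives (a), with $b_m=e^{1/\gamma-1}c^{1/\gamma}$. Part (b) is (6), applied to the sets at distance at least $\epsilon$ from all maximizers.

For (c), let $C$ be the maximizer and $\sigma$ the stated limit. Let $\varphi(P,\nu)$ be continuous with $\int\varphi\,d\sigma=0$, and let $\Omega_a$ be the functional for the weight $\rho e^{a\varphi}$. Then $\Omega_a(C)=\Omega_*(1+O(a^2))$.

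Let $\mathcal F$ be a closed neighborhood of $C$ and let $a>0$. By Markov's inequality and (6), the probability that the hull is in $\mathcal F$ and $\sum\varphi(P_i,\nu_i)\ge\epsilon n$ is at most

$$\Big[e^{-a\epsilon}\big(\max_{\mathcal F}\Omega_a/\Omega_*\big)^{1/\gamma}+o(1)\Big]^n.$$

Choose $a$ small and then $\mathcal F$ small. By upper semicontinuity, the bound is exponentially small. Together with (b), this proves (c).

Q.E.D.

For the winner-take-all read-out, the variational problem can be solved in every dimension. We use the theorem of Brenier and McCann [16, 17, 18], in the following form. Two probability densities $\tilde f,\tilde h$ on $\mathbb R^m$ have exactly one coupling with cyclically monotone support. It is given by the gradient of a convex function $u$, called the *optimal transport map*. It satisfies $\tilde f=\tilde h(\nabla u)\det D^2u$ at $\tilde f$-almost every point.

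**Theorem 2 :** *Consider the winner-take-all read-out with $m\ge1$ fixed, and put $\alpha=m/(m+1)$. There is $b'_m\in(0,\infty)$, depending only on $m$, such that*

$$\lim_{n\to\infty}n^{1+2/m}\,W_n^{1/n}=b'_m\Big(\int f^\alpha\int h^\alpha\Big)^{1/\alpha}.$$

*In a random solution, the empirical distribution of the pairs $(P_i,w_i)$ converges weakly, in probability, to the law of $(X,\nabla u(X))$. Here $X$ has density $f^\alpha/\int f^\alpha$, and $\nabla u$ is the optimal transport map from this density to $h^\alpha/\int h^\alpha$.*

**Proof :** We first prove a formula valid in both cases. In case T we assume in addition that $h$ has bounded support, so that $\tau$ is bounded by (4). Give each flag the measure $f(x)h(p)\,dx\,dz\,dp\,d\tau$. Define $\tilde v_n$ like $v_n$, with the extra condition $\min_iz_i\in[0,1]$. We claim that

$$\big(n!\,\tilde v_n^\gamma\big)^{1/n}\to c\,\Big(\int f^{2\gamma}\int h^{2\gamma}\Big)^{1/2}. \tag{12}$$

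Suppose first that $f,h$ are continuous with compact support, and restrict $P$ to a large box $K$. Lemma 3 applies. By (3) and the formula $\kappa=\omega^{-k-2}\det D^2u$, a body with lower boundary function $u$ has

$$\Omega=\int\big[f(x)\,h(\nabla u)\big]^\gamma\sqrt{\det D^2u}\;dx\le\Big(\int f^{2\gamma}\int h^{2\gamma}\Big)^{1/2}. \tag{13}$$

We used the Cauchy–Schwarz inequality and the bound $\int h^{2\gamma}(\nabla u)\det D^2u\le\int h^{2\gamma}$, which holds for convex $u$. Equality holds in (13) for the optimal transport map between the normalizations of $f^{2\gamma}$ and $h^{2\gamma}$. Its potential can be taken Lipschitz, so its graph over the support of $f$ fits in $K$ when $K$ is large.

Compatibility is invariant under a common vertical translation. Hence the tuples in $K$ have $v_n$ at most a fixed multiple of $\tilde v_n$. Approximating general $f,h$ from below by continuous functions with compact support gives the lower bound in (12).

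For the upper bound, let $d$ be the diameter of the support of $f$. Compatibility with the lowest flag gives $0\le z_i\le1+d|p_i|$. Cover the ranges of $x$ and $p$ by unit cubes. By the second part of Lemma 1, countable subadditivity and the decay of $h$, the flags with $p$ outside a large cube have arbitrarily small $L^*$. The other flags lie in a box $K$. For these, approximate $f,h$ from above and use (13). Finite subadditivity completes the proof of (12).

Now take case W with $k=m$, and put

$$x_i=P_i,\qquad p_i=w_i,\qquad z_i=\langle w_i,P_i\rangle-\theta_i.$$

Condition (2) is compatibility, $2\gamma=\alpha$, and $W_n=n!\,\tilde v_n$. So (12) gives the stated limit.

Formula (12) does not require $f$ to have mass one. Replace $f$ by $fe^{a\varphi}$, with $\varphi$ bounded and continuous. For a random solution this gives

$$\frac1n\log \mathbb E\,e^{a\sum\varphi(P_i)}\to\frac1\alpha\log\frac{\int f^\alpha e^{\alpha a\varphi}}{\int f^\alpha}.$$

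The derivative of the right side at $a=0$ is $\mathbb E\varphi(X)$. By Markov's inequality, the empirical distribution of the $P_i$ converges to the law of $X$. The same argument applies to the $w_i$.

Finally, summing (2) along any permutation $\pi$ gives $\sum\langle w_i,P_i\rangle\ge\sum\langle w_{\pi(i)},P_i\rangle$. Thus the pairs are cyclically monotone. This property passes to the support of any weak limit, and there is only one such coupling of the limiting marginals.

Q.E.D.

We return to the threshold read-out and the $n-2-n$ net. Let $\lambda$ be the largest eigenvalue of the integral operator $T$ on $L^2(0,\infty)$ with kernel

$$T(a,b)=\frac{\varphi(a)\varphi(b)}{a+b},\qquad \varphi(a)=a^{3/2}e^{-a/2}.$$

Also put $N(\phi)=|\cos\phi|+|\sin\phi|$.

**Theorem 3 :** *(a) In Theorem 1, $b_2=\lambda e^5/729$, and $0.922<\lambda<0.926$.*

*(b) Let $K$ be the unit square and $f=g=1$. Then*

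$$\lim_{n\to\infty}n^5V_n^{1/n}=\frac{\lambda e^5}{729}\big(16\sqrt2\,\log(1+\sqrt2)\big)^3.$$

*The maximizer of $\Omega$ is unique. Its boundary consists of four catenary arcs joining the midpoints of the sides. For some $\epsilon>0$ and all large $n$, the hull of a random solution is within $\epsilon$ of a disc with probability at most $1.03^{-n}$.*

**Proof :** (a) We compute $\tilde v_n$ in case T, with $k=1$ and $f=h=\mathbf 1_{[0,1]}$. Order the flags by $x$. Their points form a convex chain. Let $a_i=x_{i+1}-x_i$, and let $\sigma_i$ be the slope of the $i$th chord. Put $\sigma_0=0$, $\sigma_n=1$ and $\delta_i=\sigma_i-\sigma_{i-1}$.

The line $\ell_i$ must pass on or above its own point and below the neighboring points. So $(p_i,\tau_i)$ ranges over a triangle of area

$$\frac{\delta_i^2}{2}\cdot\frac{a_{i-1}a_i}{a_{i-1}+a_i},$$

where the last factor is $a_1$ for $i=1$ and $a_{n-1}$ for $i=n$. Passing from heights to slopes contributes the Jacobian $\prod a_i$.

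The integral of $\prod(\delta_i^2/2)$ over the slopes is $1/(3n-1)!$. What remains is the integral of $(1-\sum a_i)_+F(a)$, where

$$F(a)=\prod_{i=1}^{n-1}a_i^3\Big/\prod_{i=2}^{n-1}(a_{i-1}+a_i).$$

By homogeneity, this integral equals $\int e^{-\sum a_i}F\,da\,/(3n-1)!$. Therefore

$$\tilde v_n=\frac{\langle\varphi,T^{n-2}\varphi\rangle}{[(3n-1)!]^2}.$$

The kernel is positive, symmetric and square integrable, so the leading eigenfunction is positive. Thus the $n$th root of the numerator tends to $\lambda$. By (12), $c=\lambda^{1/6}/3$, and $b_2=e^5c^6$.

The identity $1/(a+b)=\int_0^\infty e^{-(a+b)s}ds$ shows that $T$ is positive semidefinite. Direct integration gives $\operatorname{tr}T=1$ and $\operatorname{tr}T^2=6/7$. Hence $\lambda\ge6/7$ and $\lambda^2\le6/7\le\lambda^2+(1-\lambda)^2$, which give the numerical bounds.

(b) Let $S_C$ be the distribution of the boundary length of $C$ over the normal angle $\phi$. Let $r(\phi)$ be the density of its absolutely continuous part, that is, the radius of curvature. By (7), $\Omega(C)=\int\sqrt r\,d\phi$.

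The integral $\int N\,dS_C$ is twice the sum of the width and the height of $C$, so it is at most $4$. By the Cauchy–Schwarz inequality,

$$\Omega(C)^2\le\int Nr\,d\phi\int_0^{2\pi}\frac{d\phi}N\le16\sqrt2\,\log(1+\sqrt2).$$

Equality holds exactly when $S_C$ is absolutely continuous, $r\propto N^{-2}$, and the width and height are both $1$. Exactly one body in the square has these properties. In each quadrant its radius of curvature is proportional to $\sec^2$ of the angle from the diagonal, which characterizes a catenary.

A disc in the square has $\Omega^2\le2\pi^2$, and

$$\big(16\sqrt2\,\log(1+\sqrt2)/(2\pi^2)\big)^3>1.031.$$

The last assertion follows from (6) and upper semicontinuity.

Q.E.D.

The fault-tolerance conjecture of [3] is stated informally, in terms of the room the decision planes have to move. We adopt the following precise version. For a planar code in convex position, let $\Phi_i$ be the $d\nu\,ds$ measure of the half-planes that contain $P_i$ and no other code point. The *tolerance volume* $\Phi=\prod_i\Phi_i$ is the volume of all output layers that decode this code.

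**Theorem 4 :** *(a) For every $n\ge3$, regular polygons are the only maximizers of $\Phi$ among codes of a given perimeter, and among codes in a given disc.*

*(b) For codes in the unit square,*

$$\lim_{n\to\infty}n^3\max\Phi^{1/n}=I_0^2>\pi^3,\qquad I_0=\int_0^{2\pi}N^{-1/2}d\phi .$$

*Regular polygons in the square have $n^3\Phi^{1/n}\le\pi^3+o(1)$, so they fall short of the maximum by an exponential factor.*

**Proof :** Let $a,b$ be the lengths of the edges at $P_i$. Let $\delta_i$ be the exterior angle there, and $d$ the distance between the two neighbors. A line cuts off $P_i$ alone exactly when it crosses both edges, up to a null set. Crofton's formula gives

$$\Phi_i=a+b-d=\frac{4ab\sin^2(\delta_i/2)}{a+b+d}\le4\sqrt{ab}\,\sin^2(\delta_i/4). \tag{14}$$

Here we used $a+b\ge2\sqrt{ab}$ and $d\ge2\sqrt{ab}\cos(\delta_i/2)$.

Multiply these bounds, and use the concavity of $\log$ and of $\log\sin$. For a polygon of perimeter $\Lambda$ we obtain

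$$\Phi^{1/n}\le(4\Lambda/n)\sin^2(\pi/2n),$$

with equality only for a regular polygon. The inscribed regular polygon also has the largest perimeter among convex $n$-gons in a disc. This proves (a). A regular polygon in the square has inradius at most $1/2$, so $\Lambda\le\pi+o(1)$. This gives the bound $\pi^3+o(1)$ in (b).

Now take any code in the square, with edge lengths $a_i$ and normal angles $\phi_i$, so that $\delta_i=\phi_i-\phi_{i-1}$. By (14), $\Phi\le\prod(a_i\delta_i^2/4)$. At most $2\pi/\epsilon$ angles exceed $\epsilon$. Replacing each $\delta_i$ by $\delta_i'=\min(\delta_i,\epsilon)$ therefore changes this product by a factor bounded independently of $n$.

We have $\sum a_iN(\phi_i)\le4$ and $\sum\delta_i'N(\phi_i)^{-1/2}\le I_0+O(\epsilon)$. Applying the arithmetic-geometric mean inequality to both sums, and letting $\epsilon\to0$, gives $\limsup n^3\max\Phi^{1/n}\le I_0^2$.

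Conversely, the closed convex curve with radius of curvature $r=4N^{-3/2}/I_0$ has width and height $1$. Place $n$ points on it, equally spaced for the measure $r^{1/3}d\phi$. The identity in (14) gives, uniformly in $i$,

$$\Phi_i\sim\frac1{4n^3}\Big(\int r^{1/3}d\phi\Big)^3=\frac{I_0^2}{n^3}.$$

Finally, $N$ is not constant and has mean $4/\pi$. Jensen's inequality gives $I_0>\pi^{3/2}$.

Q.E.D.

## IV Discussion

The exponent in Theorem 1 is $1+4/(m-1)$. The term $1$ is the cost of matching outputs to patterns, since at most one of the $n!$ matchings can be correct. The term $4/(m-1)$ is the cost of the bottleneck, and it is twice the exponent for convex position alone. The factor $n^{4/(m-1)}$ stays bounded exactly when $m$ is at least of order $\log n$. This suggests a reason for the traditional choice $m\approx\log_2n$, but the suggestion is heuristic, because our theorems keep $m$ fixed.

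Three natural criteria select three different curves in the square. A random decodable code follows parabolic arcs [8], for which $r\propto N^{-3}$. A random solution with $f=g=1$ follows catenaries, with $r\propto N^{-2}$. The optimal rate of the tolerance volume is attained on the curve with $r\propto N^{-3/2}$.

Round codes are typical when the range of the hidden layer is round. Let $K$ be a ball in any dimension, with $f$ and $g$ constant. Then

$$\Big(\int_{\partial C}\kappa^{1/2}dS\Big)^2\le|S^{m-1}|\cdot\operatorname{area}(\partial C).$$

Surface area increases strictly under inclusion, so $K$ is the only maximizer. By Theorem 1, the code spreads uniformly over its boundary.

Theorem 2 has a simple meaning when the individual weights are independent. Both limiting densities are then products, so the transport map acts on each coordinate separately. For most $i$, the weight from a hidden unit to output $i$ is close to a fixed nondecreasing function of the weight from input $i$ to that hidden unit. The two layers thus become tied merely by conditioning on correctness. The exponent $m/(m+1)$ plays the role that $m/(m+2)$ plays in optimal vector quantization [19].

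Some questions remain. We have not evaluated $b_m$ for $m\ge3$, and we do not prove that the maximizer in Theorem 1 is unique in general. The results describe sampling from the solution space. They make no claim about which solutions gradient descent reaches, or how often.

## V Conclusion

For a fixed number of hidden units, the volume of the solution space of the encoder has been reduced, up to a factor $e^{o(n)}$, to a dimensional constant and a variational problem on convex bodies. The problem was solved for the $n-2-n$ net with uniform measures, where the answer is a curve of four catenaries. It was also solved for the winner-take-all net with Lebesgue measure on the biases and any number of hidden units, where the answer is an optimal transport map. Measured by the volume of its decoders, the regular polygon is the most tolerant code in a disc, and is exponentially far from optimal in the square.
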